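# Second order asymptotic analysis: the inverse problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which families of cones, indexed by a direction $u$, are the second order asymptotic cones $K^{\infty2}[u]$ of a single set $K$, and we ask the same for functions. For semialgebraic data, a tangency condition and an integrability condition along curves are necessary and sufficient. When they hold and the prescribed first order cone has empty interior, the set can be chosen algebraic. They also lead to a complete description of the pairs $(f^\infty,f^{\infty2})$ arising from polynomials $f$ with $f^\infty$ proper. For convex sets we solve the problem without assuming semialgebraicity. The answer consists of a transitivity law and a $\sigma$-compactness condition, and the latter is automatic for semialgebraic data.

**Key words.** Asymptotic cone; second order asymptotic cone; second order asymptotic function; barrier cone; semialgebraic set; polynomial.

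## 1 Introduction

The asymptotic cone $K^\infty$, which goes back to Steinitz [13], collects the directions in which a set $K\subseteq\mathbb R^n$ is unbounded. Points that escape in a direction $u$ may still drift away from the line $\mathbb Ru$. Hadjisavvas and Luc [10] recorded the directions of this drift in a cone $K^{\infty2}[u]$, and introduced a corresponding function $f^{\infty2}(u;\cdot)$. Flores-Bazán, Hadjisavvas and Lara [8] developed the calculus of these objects and computed them in the convex case. For applications to optimization, see [9, 10].

These works start from a set or a function and compute its asymptotic objects. We go in the opposite direction. *Given a cone $D(u)$ for every direction $u$, when is there one set $K$ with $K^{\infty2}[u]=D(u)$ for all $u$?* To our knowledge this question has not been considered.

For a single $u$ the answer is trivial, since a closed cone invariant under translation by $\mathbb Ru$ is its own second order cone at $u$. But different directions interact. Let $C=\mathbb R^2\times\{0\}\subseteq\mathbb R^3$ and
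$$D(u)=C\cup\big(\mathbb Ru+\mathbb R_+(0,0,1)\big),\qquad u\in C\setminus\{0\}.\tag{1}$$
Our results show that an algebraic surface with asymptotic cone $C$ can have this second order cone along one ray of $C$, but that no set has it along all the rays of a sector.

For semialgebraic data there are exactly two obstructions (Theorems 4.3 and 4.7). The cone $D(u)$ must contain the tangent cone to $K^\infty$ at $u$. Moreover, along a $C^1$ curve in $K^\infty$, it must almost everywhere be invariant under translation by the velocity of the curve.

One might expect polynomials to obey further laws, but they obey essentially none. Among pairs $(f^\infty,f^{\infty2})$ with $f^\infty$ proper, those coming from polynomials of degree at least two are exactly the semialgebraic pairs that satisfy the two conditions and for which $\operatorname{dom}f^\infty$ has empty interior (Theorem 4.6). Even the first order part of this statement appears to be new.

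For convex sets the governing law is
$$u,w\in K^\infty,\quad -w\in K^{\infty2}[u]\quad\Longrightarrow\quad K^{\infty2}[w]\subseteq K^{\infty2}[u].$$
Apart from evident requirements, this is the only law for semialgebraic data. In general one more condition, of topological nature, is needed (Theorem 3.4).

The closest earlier results are of two kinds. Larman [11] characterized the inner apertures of convex sets, which in the present language are the sets $\{u:K^{\infty2}[u]=\mathbb R^n\}$. Brøndsted [2] reproved his theorem by means of the barrier cone. We borrow this dual approach, but we prescribe every cone $K^{\infty2}[u]$, and not only whether it is the whole space. On the algebraic side, Ferrarotti, Fortuna and Wilson [5] realized every closed semialgebraic cone of positive codimension as a tangent cone of an algebraic set. After an inversion, this solves the first order problem for algebraic sets. Their later approximation theorem [6, 7] is an essential tool below.

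Section 2 fixes the notation. Section 3 treats arbitrary sets and then convex sets. Section 4 deals with functions, and obtains the theorem on algebraic sets from the case of indicator functions. Results of [8] are quoted with the numbering of the preprint.

## 2 Basic definitions

We write $\mathbb B$ and $\mathbb S$ for the closed unit ball and the unit sphere. Cones contain the origin, and $A^\circ=\{p:\langle p,x\rangle\le0\ \forall x\in A\}$. The barrier cone of $K$ is $B(K)=\{p:\sup_{x\in K}\langle p,x\rangle<+\infty\}$.

Let $K\subseteq\mathbb R^n$ be nonempty. The cone $K^\infty$ consists of the limits of $x_k/t_k$ with $x_k\in K$ and $t_k\to+\infty$. A vector $v$ belongs to $K^{\infty2}[u]$ if there are points
$$x_k=s_k(t_ku+v_k)\in K,\qquad s_k,t_k\to+\infty,\quad v_k\to v.\tag{2}$$
This set is nonempty exactly when $u\in K^\infty$. It is then a closed cone, it depends only on the ray of $u$, and it is invariant under translation by $\mathbb Ru$. Also, $K^{\infty2}[0]=K^\infty$; see [8].

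The points $x_k$ may be changed by a bounded sequence. Hence sets at finite Hausdorff distance have the same cones of both orders.

If $G$ is a closed cone, then $G^{\infty2}[u]$ is the tangent cone
$$T_G(u)=\{v:\ \exists\,t_k\to+\infty,\ \exists\,v_k\to v,\ t_ku+v_k\in G\},$$
which is empty for $u\notin G$.

For a proper function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ one sets
$$\operatorname{epi}f^\infty=(\operatorname{epi}f)^\infty,\qquad \operatorname{epi}f^{\infty2}(u;\cdot)=(\operatorname{epi}f)^{\infty2}[(u,f^\infty(u))],$$
the latter when $f^\infty(u)$ is finite. We put $e=(0,1)\in\mathbb R^n\times\mathbb R$. The following are equivalent: $f^\infty$ is proper; $-e\notin(\operatorname{epi}f)^\infty$; and $f\ge-c(1+\|\cdot\|)$ for some $c$.

We use standard facts on semialgebraic sets [1, 4]:

- the Tarski–Seidenberg theorem, $C^1$ cell decomposition, semialgebraic choice and Hardt's triviality theorem;
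- $\dim(\overline X\setminus X)<\dim X$, and the Zariski closure of $X$ has the same dimension as $X$;
- a positive semialgebraic function of $r$ exceeds some $r^{-k}$ for all large $r$.

For a semialgebraic $C^1$ submanifold $M\subseteq\mathbb S$, set
$$\delta_M(u)=\min\{1,\operatorname{dist}(u,\overline M\setminus M)\}.$$
This function is semialgebraic, continuous and positive on $M$.

## 3 Second order asymptotic cones

### 3.1 Preliminary results

We begin with the two necessary conditions. The proof of (a) follows that of [8, Proposition 3.1(f)]. The proof of (b) is a porosity argument of the kind introduced by Dolzhenko [3].

**Proposition 3.1** *Let $\emptyset\ne K\subseteq\mathbb R^n$.*

(a) *$T_{K^\infty}(u)\subseteq K^{\infty2}[u]$ for all $u$.*

(b) *If $J$ is an open interval and $\gamma:J\to K^\infty$ is differentiable, then for almost every $a\in J$,*
$$K^{\infty2}[\gamma(a)]+\mathbb R\gamma'(a)=K^{\infty2}[\gamma(a)].$$

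**Proof.** (a) If $t_ku+v_k\in K^\infty$, choose $s_k>k$ and $x_k\in K$ with $\|x_k/s_k-t_ku-v_k\|<1/k$.

(b) For $m\in\mathbb N$ and an open ball $V$ with rational center and radius, let
$$Z(V,m)=\{a\in J:\ s(t\gamma(a)+w)\notin K\text{ for all }s,t>m,\ w\in V\}.$$
This set is closed in $J$.

Suppose that the equality fails at $a$. Then there are $v\in K^{\infty2}[\gamma(a)]$ and $\beta\neq0$ with $v+\beta\gamma'(a)\notin K^{\infty2}[\gamma(a)]$. Hence $a\in Z(V,m)$ for some $m$ and some $V$ containing $v+\beta\gamma'(a)$. Choose $\eta>0$ such that $v+\beta'\gamma'(a)\in V$ whenever $|\beta'-\beta|\le\eta$.

Take $x_k$ as in (2), with $u=\gamma(a)$. For $a_k=a-\beta'/t_k$ we have
$$x_k=s_k\big(t_k\gamma(a_k)+w_k\big),\qquad w_k=v_k+t_k(\gamma(a)-\gamma(a_k))\to v+\beta'\gamma'(a),$$
uniformly for $|\beta'-\beta|\le\eta$. So for large $k$, the interval of center $a-\beta/t_k$ and radius $\eta/t_k$ misses $Z(V,m)$. Thus $a$ belongs to $Z(V,m)$ without being a density point of it. There are countably many pairs $(V,m)$, so Lebesgue's density theorem completes the proof. ∎

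For unrestricted data, the problem reduces to one about tangent cones.

**Proposition 3.2** *A map $D:\mathbb R^n\rightrightarrows\mathbb R^n$ equals $K^{\infty2}[\cdot]$ for some nonempty set $K$ if and only if there are closed cones $G_1\supseteq G_2\supseteq\cdots$ with $D(u)=\bigcap_mT_{G_m}(u)$ for all $u$.*

**Proof.** Given the cones, put $C=\bigcap_mG_m$ and $K=\bigcap_m(G_m+m\mathbb B)$. Then $K^{\infty2}[u]\subseteq T_{G_m}(u)$ for all $m$. Conversely, let $v\in\bigcap_mT_{G_m}(u)$. Then $u\in C$, and we can choose
$$t_m>m,\qquad v_m\to v,\qquad t_mu+v_m\in G_m.\tag{3}$$
Let $s_m=m/(1+\|v_m\|)$. The point $s_m(t_mu+v_m)$ lies in $G_j$ for $j\le m$. It is also within distance $m$ of $C$, so it lies in $G_j+j\mathbb B$ for $j\ge m$. Hence it belongs to $K$, and $v\in K^{\infty2}[u]$.

Now let $K$ be given; we may assume it closed. Put $C=K^\infty$ and
$$G_m=C\cup\operatorname{cone}\{x\in K:\operatorname{dist}(x,C)\ge m\}.$$
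By the definition of $K^\infty$, these cones are closed and their intersection is $C$. Since $K\subseteq G_m+m\mathbb B$, we have $K^{\infty2}[u]\subseteq T_{G_m}(u)$.

Let $v\in\bigcap_mT_{G_m}(u)$, so that $u\in C$, and choose (3). If $t_mu+v_m\in C$ infinitely often, then $v\in K^{\infty2}[u]$ by Proposition 3.1(a). Otherwise, for large $m$ there is $s_m>0$ such that $x_m=s_m(t_mu+v_m)\in K$ and $m\le\operatorname{dist}(x_m,C)\le s_m\|v_m\|$. Hence $s_m\to+\infty$, and again $v\in K^{\infty2}[u]$. ∎

### 3.2 The case of convex sets

The next lemma is a dual form of known facts.

**Lemma 3.3** (a) *If $K$ is nonempty and convex and $u\in K^\infty$, then $K^{\infty2}[u]=(B(K)\cap u^\perp)^\circ$.*

(b) *The barrier cones of nonempty convex sets are exactly the $\sigma$-compact convex cones. A semialgebraic convex cone is the barrier cone of a closed semialgebraic convex set.*

**Proof.** (a) For $u=0$ this is [12, Corollary 14.2.1], applied to $\overline K$. For $u\ne0$, let $\pi$ be the projection onto $u^\perp$. By [8, Proposition 3.7], $K^{\infty2}[u]=\mathbb Ru+(\pi K)^\infty$. The barrier cone of $\pi K$ in the space $u^\perp$ is $B(K)\cap u^\perp$, so the first case applies.

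(b) The cone $B(K)$ is the union of the compact sets $\{p\in m\mathbb B:\sup_K\langle p,\cdot\rangle\le m\}$.

Conversely, let $B$ be a convex cone with $B\cap\mathbb S=\bigcup_mZ_m$, each $Z_m$ compact. Then $Z=\{0\}\cup\bigcup_mZ_m/m$ is compact and generates $B$. If $B$ is semialgebraic, partition $B\cap\mathbb S$ into finitely many semialgebraic $C^1$ manifolds $M$, and take instead the compact semialgebraic set $Z=\{0\}\cup\bigcup_M\{\delta_M(p)p:p\in M\}$. In both cases, by the bipolar theorem, the set $\{x:\langle p,x\rangle\le1\ \forall p\in Z\}$ has barrier cone $\operatorname{cone}(\operatorname{co}Z)=B$. ∎

Let $C$ be a closed convex cone, and let a closed convex cone $D(u)$ be given for each $u\in C$. Define
$$R=\bigcup_{u\in C}\operatorname{ri}D(u)^\circ,\qquad Q=\{p\in C^\circ:\ p\in D(w)^\circ\text{ for all }w\in C\cap p^\perp\}.$$

**Theorem 3.4** *There is a convex set $K$ with $K^\infty=C$ and $K^{\infty2}[u]=D(u)$ for all $u\in C$ if and only if the following hold.*

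(C1) *$D(0)=C$, and $-u\in D(u)$ for all $u\in C$.*

(C2) *If $u,w\in C$ and $-w\in D(u)$, then $D(w)\subseteq D(u)$.*

(C3) *There is a $\sigma$-compact set $X$ with $R\subseteq X\subseteq Q$.*

*If $D$ has semialgebraic graph, then* (C1) *and* (C2) *suffice, and $K$ can be chosen closed and semialgebraic.*

**Proof.** Let $K$ be such a set and put $B=B(K)$. By Lemma 3.3, $D(u)^\circ=\overline{B\cap u^\perp}$. This gives (C1), and also (C3) with $X=B$. If $w\in C$ and $-w\in D(u)$, then both $\langle p,w\rangle\le0$ and $\langle p,-w\rangle\le0$ hold on $B\cap u^\perp$. Thus $B\cap u^\perp\subseteq B\cap w^\perp$, and (C2) follows by polarity.

Now assume (C1) and (C2). Taking $w=0$ in (C2) gives $C\subseteq D(u)$. Therefore $D(u)^\circ\subseteq C^\circ\cap u^\perp$.

The set $Q$ is a convex cone. Indeed, if $p_1,p_2\in Q$ and $w\in C$ is orthogonal to $p_1+p_2$, then $w$ is orthogonal to both, so $p_1+p_2\in D(w)^\circ$.

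Next, $R\subseteq Q$. Let $p\in\operatorname{ri}D(u)^\circ$ and $w\in C\cap p^\perp$. The function $\langle\cdot,w\rangle$ is nonpositive on $D(u)^\circ$ and vanishes at a relative interior point, so it vanishes on $D(u)^\circ$. Hence $-w\in D(u)$, and (C2) yields $p\in D(u)^\circ\subseteq D(w)^\circ$.

If (C3) holds, set $B=\operatorname{cone}(\operatorname{co}X)$. If $D$ is semialgebraic, set $B=Q$, which is then semialgebraic. In either case $B$ is a $\sigma$-compact convex cone with $R\subseteq B\subseteq Q$. Consequently
$$\operatorname{ri}D(u)^\circ\subseteq B\cap u^\perp\subseteq D(u)^\circ,\qquad u\in C,$$
so $D(u)=(B\cap u^\perp)^\circ$. In particular $B^\circ=C$. Lemma 3.3 provides $K$. ∎

**Remark 3.5** Condition (C3) cannot be dropped. Let $C\subseteq\mathbb R^3$ be a circular cone, and let $\Omega$ be a subset of the circle of its boundary rays. Put $D(u)=\mathbb R^3$ if $u\neq0$ lies on a ray of $\Omega$, and $D(u)=T_C(u)$ otherwise. Then (C1) and (C2) hold. Both $R$ and $Q$ consist of the origin, $\operatorname{int}C^\circ$, and the rays normal to $C$ along the boundary rays not in $\Omega$. Thus (C3) holds exactly when $\Omega$ is a $G_\delta$ set.

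## 4 Second order asymptotic functions

### 4.1 The semialgebraic case

**Definition 4.1** A *pair* $(h,\varphi)$ consists of:

- a proper function $h$ on $\mathbb R^n$ whose epigraph is a closed cone;
- for each $u\in\operatorname{dom}h\setminus\{0\}$, a function $\varphi(u;\cdot):\mathbb R^n\to\mathbb R\cup\{\pm\infty\}$ whose epigraph $D(u)$ is a closed cone.

Writing $\hat u=(u,h(u))$, we require that $D(u)$ depend only on the ray of $u$ and that $D(u)+\mathbb R\hat u=D(u)$.

A proper function $f$ *realizes* the pair if $f^\infty=h$ and $f^{\infty2}(u;\cdot)=\varphi(u;\cdot)$ for all such $u$. The pair is *semialgebraic* if $\operatorname{epi}h$ and the graph of $D$ are semialgebraic. It is *admissible* if the following hold.

(T) $T_{\operatorname{epi}h}(\hat u)\subseteq D(u)$ for all $u\in\operatorname{dom}h\setminus\{0\}$.

(I) Whenever $\gamma$ is a $C^1$ curve in $\operatorname{dom}h\setminus\{0\}$, defined on an open interval, and $h\circ\gamma$ is $C^1$, there is at least one $a$ such that
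$$\varphi\big(\gamma(a);v+\gamma'(a)\big)=\varphi(\gamma(a);v)+(h\circ\gamma)'(a)\qquad\forall v\in\mathbb R^n.$$

The last identity says that $D(\gamma(a))$ is invariant under translation by $(\gamma'(a),(h\circ\gamma)'(a))$.

Let $M\subseteq\operatorname{dom}h\cap\mathbb S$ be a $C^1$ manifold on which $h$ is $C^1$. For $u\in M$ we put
$$L(u)=\mathbb Ru+T_uM,\qquad \hat T(u)=\{(\tau,d(h|_M)(u)\tau):\tau\in T_uM\},\qquad N(u)=L(u)^\perp\times\mathbb R.$$
These spaces vary continuously on $M$, and
$$\mathbb R^{n+1}=\mathbb R\hat u\oplus\hat T(u)\oplus N(u).\tag{4}$$

**Lemma 4.2** *Let $(h,\varphi)$ be a semialgebraic pair satisfying* (I). *Then $\operatorname{dom}h\cap\mathbb S$ has a finite partition into semialgebraic $C^1$ manifolds $M$ such that, on each $M$:*

(a) *$h$ is $C^1$, the value $\varphi(u;0)$ is constant, and $D$ is continuous in the Painlevé–Kuratowski sense;*

(b) *$D(u)+\hat T(u)=D(u)$.*

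**Proof.** Apply Hardt's theorem to the projection of $\{(u,y):u\in\operatorname{dom}h\cap\mathbb S,\ y\in D(u),\ \|y\|=1\}$ onto $u$. The fibers are compact, so $D$ is continuous on each set over which the projection is trivial. Since $\varphi(u;0)\in\{0,-\infty\}$, a cell decomposition then gives (a). This property persists under refinement.

Let $X$ be the semialgebraic set of points of a piece $M$ at which (b) fails. Suppose that $X$ has an interior point in $M$. Semialgebraic choice gives a tangent vector field, continuous on a nonempty open subset of $M$, whose lift to $\hat T(u)$ never preserves $D(u)$. An integral curve, which exists by Peano's theorem, contradicts (I).

Hence $\dim X<\dim M$. Keep $M\setminus\overline X$, partition $M\cap\overline X$ into manifolds of smaller dimension, and repeat. The process ends because (b) is trivial in dimension zero. ∎

**Theorem 4.3** *For a semialgebraic pair $(h,\varphi)$, the following are equivalent.*

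(a) *The pair is realized by some proper function.*

(b) *The pair is admissible.*

(c) *The pair is realized by a semialgebraic function $g$ with*
$$\dim\operatorname{dom}g\le\max\Big\{\dim\operatorname{dom}h,\ \max_u\dim\operatorname{dom}\varphi(u;\cdot)-1\Big\}.\tag{5}$$

**Proof.** The implication (c)⇒(a) is trivial, and (a)⇒(b) is Proposition 3.1 applied to the epigraph. Assume (b), and take the partition of Lemma 4.2.

*Step 1: construction.* For each piece $M$, let $A_M$ be the set of points
$$r^2\hat u+w,\qquad w=r\,\delta_M(u)^2(v,\alpha),\tag{6}$$
where
$$r\ge1,\quad u\in M,\quad v\in L(u)^\perp,\quad \|v\|\in\{0,1\},\quad \alpha=\max\{\varphi(u;v),-\sqrt r\}\le\sqrt r.$$
Thus $w\in D(u)\cap N(u)$ and $\|w\|\le2r^{3/2}\delta_M(u)^2$. The factor $\delta_M^2$ will keep $A_M$ from affecting the cones on the other pieces. Put
$$K=\operatorname{epi}h\cup\bigcup_M(A_M+\mathbb R_+e),\qquad g(x)=\inf\{\beta:(x,\beta)\in K\}.$$
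Every point of $K$ is within $2\|c\|^{3/4}$ of some $c\in\operatorname{epi}h$, so $K^\infty=\operatorname{epi}h$. In particular $-e\notin K^\infty$, so $g$ is proper. It is semialgebraic, and $K\subseteq\operatorname{epi}g\subseteq\overline K$. Hence $g^\infty=h$.

The points (6) with $v=0$ project into $\operatorname{dom}h$. The cone $\operatorname{dom}\varphi(u;\cdot)$ is invariant under $L(u)$. So for fixed $u$, the unit vectors $v$ occurring in (6) lie in a set of dimension at most $\dim\operatorname{dom}\varphi(u;\cdot)-\dim M-2$. Adding the parameters $u$ and $r$ gives (5).

It remains to prove that $K^{\infty2}[\hat u_0]=D(u_0)$ for $u_0\in\operatorname{dom}h\cap\mathbb S$.

*Step 2: the inclusion $\subseteq$.* Let $z_k=s_k(t_k\hat u_0+y_k)\in K$, with $s_k,t_k\to+\infty$ and $y_k\to y$. If infinitely many $z_k$ lie in $\operatorname{epi}h$, then $y\in D(u_0)$ by (T). Otherwise we may assume that, for a single piece $M$,
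$$z_k=r_k^2\hat u_k+w_k+\lambda_ke,\qquad u_k\in M,\quad\lambda_k\ge0,$$
with $w_k$ as in (6). Comparing the components in $\mathbb R^n$ gives $r_k\to+\infty$ and $u_k\to u_0$. With $\mu_k=r_k^2/s_k$ we have
$$y_k=(\mu_k-t_k)\hat u_0+\mu_k(\hat u_k-\hat u_0)+\frac{w_k+\lambda_ke}{s_k}.\tag{7}$$

Suppose first that $u_0\notin M$. Then $\delta_M(u_k)\le\|u_k-u_0\|$, and so
$$\|w_k\|/s_k=o(\mu_k\|u_k-u_0\|).$$
Project (7) orthogonally onto $u_0^\perp\times\{0\}$. This removes the first term and $\lambda_ke$. Since $u_k,u_0\in\mathbb S$, the projection of the second term has norm asymptotic to $\mu_k\|u_k-u_0\|$. This quantity is therefore bounded, and $w_k/s_k\to0$. As $z_k-w_k\in\operatorname{epi}h$, we obtain $y\in T_{\operatorname{epi}h}(\hat u_0)\subseteq D(u_0)$.

Suppose now that $u_0\in M$. By Lemma 4.2(a), any limit of positive multiples of the first, second or third term of (7) lies in
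$$\mathbb R\hat u_0,\qquad \hat T(u_0),\qquad D(u_0)\cap N(u_0),$$
respectively. The three terms are bounded: otherwise, dividing (7) by the largest of their norms and passing to a subsequence would contradict (4). Hence $y\in\mathbb R\hat u_0+\hat T(u_0)+D(u_0)=D(u_0)$.

*Step 3: the inclusion $\supseteq$.* Let $M$ be the piece containing $u_0$, and let $y\in D(u_0)$. Both cones are invariant under $\mathbb R\hat u_0$. By (4) and a rescaling, we may therefore assume that
$$y=\hat\tau+(v,\alpha),\qquad\hat\tau\in\hat T(u_0),\quad(v,\alpha)\in D(u_0)\cap N(u_0),\quad\|v\|\in\{0,1\}.$$
Choose $u_k\in M$ with $k(\hat u_k-\hat u_0)\to\hat\tau$.

There are $(v_k,\alpha_k)\in D(u_k)\cap N(u_k)$ that converge to $(v,\alpha)$ and satisfy $\|v_k\|=\|v\|$. If $v=0$, take $(0,\alpha)$, using that $\varphi(\cdot\,;0)$ is constant on $M$. If $\|v\|=1$, approximate $(v,\alpha)$ by points of $D(u_k)$, take their components in $N(u_k)$ with respect to (4), and normalize. These components stay in $D(u_k)$ by Lemma 4.2(b).

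Put $r_k=k\,\delta_M(u_k)^2$ and $s_k=r_k\delta_M(u_k)^2$. Both tend to $+\infty$, and $r_k^2=ks_k$. For large $k$ we have $\max\{\varphi(u_k;v_k),-\sqrt{r_k}\}\le\alpha_k\le\sqrt{r_k}$. Thus $K$ contains the point
$$r_k^2\hat u_k+s_k(v_k,\alpha_k)=s_k\big(k\hat u_0+k(\hat u_k-\hat u_0)+(v_k,\alpha_k)\big).$$
Hence $y\in K^{\infty2}[\hat u_0]$. ∎

### 4.2 The case of polynomials and algebraic sets

We use the following theorem of Ferrarotti, Fortuna and Wilson [7, Theorem 4.1]; without the assertion on dimension it is in [6].

> Let $Y'\subseteq\mathbb R^n$ be closed and semialgebraic, with $\dim Y'<n$ and with $0$ a nonisolated point, and let $s\ge1$. Then there is an algebraic set $W'$, of the same local dimension at $0$, such that the Hausdorff distance between $Y'\cap\rho\mathbb S$ and $W'\cap\rho\mathbb S$ is $o(\rho^s)$ as $\rho\to0$.

**Lemma 4.4** *Let $Y\subseteq\mathbb R^n$ be closed, unbounded and semialgebraic, with $\dim Y<n$, and let $\nu\in\mathbb N$. There is an algebraic set $W$ with $\dim W\le\dim Y$ such that, for large $r$, the sets $Y\cap r\mathbb S$ and $W\cap r\mathbb S$ are at Hausdorff distance at most $r^{-\nu}$.*

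**Proof.** Let $j(x)=x/\|x\|^2$. Apply the quoted theorem to $Y'=j(Y\setminus\{0\})\cup\{0\}$, with $s=\nu+2$. The set $W_1=j(W'\setminus\{0\})\cup\{0\}$ is algebraic, as one sees by clearing denominators. It satisfies the estimate, because $j$ acts on $r^{-1}\mathbb S$ as the dilation by $r^2$. The part of $W_1$ outside a large ball has dimension at most $\dim Y$. Let $W$ be the Zariski closure of this part. It is contained in $W_1$, so it agrees with $W_1$ outside the ball. ∎

To pass from sets to functions, we encode the value $g(x)$ in a bounded displacement of the point $x$, from which a fixed polynomial can read it off.

**Proposition 4.5** *Let $g$ be a proper semialgebraic function such that $g^\infty$ is proper and $\dim\operatorname{dom}g<n$. Then there is a polynomial $f$ with $f^\infty=g^\infty$ and $f^{\infty2}=g^{\infty2}$.*

**Proof.** If $g(x)>\|x\|^2$ for all large $x$, take $f=\|\cdot\|^2$. Otherwise the set
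$$X=\{x:\|x\|\ge\rho,\ g(x)\le\|x\|^2\}$$
is unbounded for every $\rho$.

Choose a nonzero polynomial $P$ vanishing on $\operatorname{dom}g$, and put
$$q(y)=\|y\|^4P(y)^2-\|y\|^2.$$
The leading form of $P(x+\cdot)$ does not depend on $x$. By equivalence of norms on polynomials of bounded degree, $\max_{x+\mathbb B}P^2\ge c_0>0$ with $c_0$ independent of $x$. Recall also that $g\ge-c(1+\|\cdot\|)$. So if $\rho$ is large, every $x\in X$ satisfies
$$q(x)=-\|x\|^2\le g(x)\le\|x\|^2\le\max_{x+\mathbb B}q.$$
The intermediate value theorem and semialgebraic choice give a semialgebraic map $\psi$ on $X$ with
$$\|\psi(x)-x\|\le1,\qquad q(\psi(x))=g(x).$$
The set $Y=\overline{\psi(X)}$ is closed, unbounded and semialgebraic, and $\dim Y<n$. By continuity,
$$\operatorname{dist}\big((y,q(y)),\operatorname{epi}g\big)\le1,\qquad y\in Y.\tag{8}$$

Let $\nu=\deg q$, and let $W=\{F=0\}$ be given by Lemma 4.4, where $F$ is a polynomial. For large $y$,
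$$\|y-y'\|\le2\|y\|^{-\nu}\quad\Longrightarrow\quad|q(y)-q(y')|\le1.\tag{9}$$
For large $r$, the polynomial $F$ has no zero on the compact set $\{y\in r\mathbb S:\operatorname{dist}(y,Y)\ge2r^{-\nu}\}$. By semialgebraicity there is $k\in\mathbb N$ such that $F^2\ge r^{-k}$ on this set for all large $r$. Define
$$f(y)=q(y)+\|y\|^{2k+4}F(y)^2.$$

We claim that every point $(x,\alpha)$ of one of $\operatorname{epi}f$ and $\operatorname{epi}g$, with $\|x\|$ large and $\alpha\le\|x\|^2$, is within distance $3$ of the other.

Let $(x,\alpha)\in\operatorname{epi}g$. Then $x\in X$, and there is $y'\in W$ within $\|\psi(x)\|^{-\nu}$ of $\psi(x)$. By (9), $f(y')=q(y')\le g(x)+1$. So $(y',\alpha+1)\in\operatorname{epi}f$, as required.

Let $(x,\alpha)\in\operatorname{epi}f$. If $\operatorname{dist}(x,Y)\ge2\|x\|^{-\nu}$, then $f(x)\ge\|x\|^{k+4}-\|x\|^2>\|x\|^2$, which is impossible. Hence some $y'\in Y$ lies within $2\|x\|^{-\nu}$ of $x$. By (9), $q(y')\le q(x)+1\le\alpha+1$. Now (8) proves the claim.

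Consider a sequence $(x_k,\alpha_k)$ in either epigraph that produces a first order direction $(u,\beta)$ with $u\ne0$, or a second order direction at such a vector. It satisfies $\|x_k\|\to+\infty$ and $\alpha_k=O(\|x_k\|)$. By the claim, a bounded perturbation moves it into the other epigraph. Thus $f$ and $g$ have the same asymptotic functions of both orders at every $u\neq0$. The claim also gives $f\ge-c'(1+\|\cdot\|)$ for some $c'$, so $f^\infty(0)=0=g^\infty(0)$. ∎

Recall that $h$ is proper in every pair.

**Theorem 4.6** *A pair $(h,\varphi)$ is realized by a polynomial of degree at least two if and only if it is semialgebraic and admissible and $\operatorname{dom}h$ has empty interior.*

**Proof.** Let a polynomial $f$ of degree at least two realize the pair. The pair is semialgebraic by the Tarski–Seidenberg theorem, and admissible by Theorem 4.3. Where the leading form of $f$ is nonzero, $f^\infty=\pm\infty$. So $\operatorname{dom}h$ lies in the zero set of that form.

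Conversely, Theorem 4.3 gives a semialgebraic realization $g$, and $\dim\operatorname{dom}g<n$ by (5). Proposition 4.5 replaces $g$ by a polynomial. Its degree is at least two, because affine functions have finite asymptotic functions. ∎

The choice $\varphi\equiv-\infty$ is always admissible. Hence *every proper, lower semicontinuous, positively homogeneous semialgebraic function whose domain has empty interior is the asymptotic function of a polynomial.*

We now return to sets.

**Theorem 4.7** *Let $C\ne\{0\}$ be a closed semialgebraic cone. For $u\in C\setminus\{0\}$, let $D(u)$ be a closed cone that depends only on the ray of $u$ and satisfies $D(u)+\mathbb Ru=D(u)$. Assume that $D$ has semialgebraic graph. The following are equivalent.*

(a) *There is a set $K$ with $K^\infty=C$ and $K^{\infty2}[u]=D(u)$ for all $u\in C\setminus\{0\}$.*

(b) *$T_C(u)\subseteq D(u)$ for all $u\in C\setminus\{0\}$, and every $C^1$ curve $\gamma$ in $C\setminus\{0\}$ satisfies $D(\gamma(a))+\gamma'(a)=D(\gamma(a))$ for at least one $a$.*

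*In this case $K$ can be chosen semialgebraic, and the least dimension of such a set is*
$$d=\max\Big\{\dim C,\ \max_u\dim D(u)-1\Big\}.$$
*If moreover $C$ has empty interior, then $K$ can be chosen algebraic of dimension $d$.*

**Proof.** Proposition 3.1 gives (a)⇒(b). Under (b), the indicator functions of $C$ and of the cones $D(u)$ form an admissible pair. The function $g$ built in Theorem 4.3 then takes only the values $0$ and $+\infty$. It is thus the indicator function of a semialgebraic set $K$, and $\dim K\le d$ by (5). Directly from the definitions,
$$(K\times\mathbb R_+)^\infty=K^\infty\times\mathbb R_+,\qquad (K\times\mathbb R_+)^{\infty2}[(u,0)]=K^{\infty2}[u]\times\mathbb R_+.$$
So $K$ satisfies (a).

Let $K$ be any semialgebraic set as in (a). The set
$$E=\{(x/s-tu,\,1/s,\,1/t):x\in K,\ s,t>0\}$$
has dimension $\dim K+2$, and $D(u)\times\{(0,0)\}\subseteq\overline E\setminus E$. Hence $\dim D(u)\le\dim K+1$. The same argument with $\{(x/t,1/t):x\in K,\ t>0\}$ gives $\dim C\le\dim K$. Therefore $\dim K\ge d$.

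Finally, if $C$ has empty interior, then $d<n$. Apply Lemma 4.4 to the closure of the set constructed above. It gives an algebraic set of dimension at most $d$ at finite Hausdorff distance from that set, and so with the same cones. ∎

For the cones (1), the second condition in (b) fails along every arc of the unit circle of $C$. If we keep (1) on one ray and put $D(u)=C$ elsewhere, then (b) holds and $d=2$. Together with Proposition 3.1(b), this proves the assertions made in the Introduction.

### 4.3 The case of convex functions

**Corollary 4.8** *Let $(h,\varphi)$ be a semialgebraic pair in which $h$ is finite and convex and each $\varphi(u;\cdot)$ is convex. Set $\varphi(0;\cdot)=h$. The pair is realized by a convex function if and only if, for all $u,w\in\mathbb R^n$,*
$$\varphi(u;-w)\le-h(w)\quad\Longrightarrow\quad\varphi(u;\cdot)\le\varphi(w;\cdot).\tag{10}$$

**Proof.** Let $C=\operatorname{epi}h$. Assign the cone $\operatorname{epi}\varphi(u;\cdot)$ to each boundary point $\hat u$ of $C$, and $\mathbb R^{n+1}$ to each interior point. Then (C1) holds, and (10) is exactly (C2) for two boundary points. This proves necessity.

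Assume (10). The case $w=0$ shows that every assigned cone contains $C$. If such a convex cone also contains the opposite of an interior point of $C$, it is the whole space. So (C2) holds in all cases, and Theorem 3.4 gives a closed convex set $K$ with the assigned cones. Since $K^\infty=\operatorname{epi}h$ with $h$ finite, $K$ is the epigraph of a finite convex function, which realizes the pair. ∎

**Conclusions.** The inverse problem is solved for convex sets, for semialgebraic data, for algebraic sets, and for polynomials with proper asymptotic function. For unrestricted data, Proposition 3.2 is a characterization, but it involves an auxiliary sequence of cones; we do not have a criterion stated in terms of $D$ alone. We have also not treated polynomials whose asymptotic function takes the value $-\infty$.
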